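# When Linear Rewards Meet General World Models: A Tight Trade-off between Transitions and Reward Features in Offline Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline inverse reinforcement learning (IRL) often has two stages. A world model and an uncertainty penalty are built from transition data, and a reward is then fitted to demonstrations inside that model. Zeng, Li, Garcia and Hong analyzed this design for tabular models when the data cover only the expert, and proved global optimality for linear rewards. We determine how far the design extends to a general class $\mathcal M$ of world models, where $\mathrm{poly}(\log|\mathcal M|)$ transitions suffice to fit the dynamics.

We let the first stage output any accurate world model and any $q$ reward features. To contain a bounded reward that reproduces the expert, its output requires a number $n$ of transitions with
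$$n\cdot q\ \ge\ |\mathcal M|/\mathrm{polylog}|\mathcal M| .$$
This holds with two actions, constant coverage, and an expert that is exactly soft-optimal for a linear reward of dimension $1+\log_2|\mathcal M|$. A concave extension of their objective attains the whole trade-off. For a single fixed penalty and constant accuracy, the sample complexity is, up to polynomial factors, exponential in the smallest of the horizon, the reward dimension and $\log|\mathcal M|$.

## 1 Introduction

Offline IRL seeks a reward that explains an expert's behavior without further access to the environment. Demonstrations are usually scarce, while transitions collected by other policies are plentiful. A natural approach is to learn a simulator from the transitions, penalize the regions where it is unreliable, and run IRL in the resulting conservative Markov decision process (MDP) [1, 2, 3].

The Offline ML-IRL method of Zeng et al. [1] gives this approach a likelihood foundation. If the world model is accurate on the expert's distribution, a tractable surrogate approximates the likelihood. For linear rewards, every stationary point of the surrogate is globally optimal. Their sample bound is tabular, whereas their experiments use neural world models. One would hope to replace the number of states by the statistical complexity $\log|\mathcal M|$ of the model class.

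Their likelihood guarantee does extend in this way, but it compares only with the best reward *in the estimated conservative MDP*. The bound on divergence from the expert that follows their Theorem 3 also requires the expert to be optimal in that MDP. We ask what happens when the expert is optimal in the real environment. Can a better penalty, or a moderately larger set of reward features, give a guarantee with $\log|\mathcal M|$ dependence?

Uehara and Sun [4] pointed out that existing penalties rely on special model structure, and avoided them by minimizing over plausible models. To our knowledge, no earlier result rules out all data-dependent penalties or linear reward classes. Appendix A discusses related work.

**Our Contributions.** We answer the question in the negative and give matching upper bounds.

- We prove that $n$ transitions and $q$ reward features are insufficient unless $nq\ge|\mathcal M|/\mathrm{polylog}|\mathcal M|$ (Theorem 1). The features may be arbitrary functions of the data, and the second stage may know the true environment and expert.
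- We attain this trade-off for every $q$ above the true reward dimension, using a concave objective (Theorem 2). The number of demonstrations depends on neither $q$ nor $|\mathcal M|$.
- For one fixed penalty, we determine the exponent of the sample complexity up to a constant factor (Theorem 3 and Proposition 1). This lower bound holds at constant accuracy, allows unbounded penalties, and also applies to the regularized return of the learned policy.

## 2 Preliminaries and problem formulation

**Entropy-regularized MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite, let $\eta$ be the initial distribution, and put $H=1/(1-\gamma)$. For a transition kernel $T$ and a reward $f$, the soft value $V=V_{T,f}$ and the soft-optimal policy are given by
$$V(s)=\log\sum_a e^{f(s,a)+\gamma TV(s,a)},\qquad \pi_{T,f}(a|s)=e^{f(s,a)+\gamma TV(s,a)-V(s)}.$$
Write $d^\pi_T$ for the normalized discounted state-action occupancy, $\mathrm{Ent}(d^\pi_T)=\langle d^\pi_T,-\log\pi\rangle$, and $V(\eta)=\mathbb E_{s\sim\eta}V(s)$. Recall that $V_{T,f}(\eta)=H\max_\pi\{\langle d^\pi_T,f\rangle+\mathrm{Ent}(d^\pi_T)\}$.

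Every occupancy $d$ under $T$ satisfies $\langle d,V-\gamma TV\rangle=(1-\gamma)V(\eta)$ for every function $V$. Taking $V=V_{\widehat P,f}$ for another kernel $\widehat P$ gives the decomposition of [1, Lemma 1]:
$$\langle d,-\log\pi_{\widehat P,f}\rangle=(1-\gamma)V(\eta)-\langle d,f\rangle-\gamma\langle d,(\widehat P-T)V\rangle. \tag{1}$$
We regard $\|\widehat P-T\|_1$ as a function of $(s,a)$.

**Problem formulation.** The learner knows $\eta$, $\gamma$, a finite class $\mathcal M$ of kernels, and a linear reward family $r_\theta=\phi^\top\theta$. Here $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^k$ and $|r_\theta|\le1$.

**Assumption 1 (Realizability).** The true kernel $P$ lies in $\mathcal M$, and $\pi^{\rm E}=\pi_{P,r_{\theta^*}}$ for some $\theta^*\in\Theta$.

**Assumption 2 (Expert coverage).** The transition data are $n$ independent triples with $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. The expert's occupancy satisfies $d^{\rm E}\le C\mu$.

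We measure the per-step loss of log-likelihood relative to the expert,
$$\mathcal E(\pi)=\mathbb E_{s\sim d^{\rm E}}\,\mathrm{KL}\big(\pi^{\rm E}(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$

**Definition 1.** A *$(q,B)$ two-stage method* first maps the transition data, possibly at random, to a kernel $\widehat P$ and a linear space $\mathcal F\subset\mathbb R^{\mathcal S\times\mathcal A}$ of dimension at most $q$. It then selects $f\in\mathcal F$ with $\|f\|_\infty\le B$. The outcome is *$\varepsilon$-accurate* if
$$\mathcal E(\pi_{\widehat P,f})\le\varepsilon\qquad\text{and}\qquad BH\,\langle d^{\rm E},\|\widehat P-P\|_1\rangle\le\varepsilon. \tag{2}$$

We make two remarks on this definition.

First, Offline ML-IRL with linear rewards and penalty $U$ is the case $\mathcal F=\mathrm{span}(\phi_1,\dots,\phi_k,U)$. The definition also permits tuned penalty coefficients, mixtures of uncertainty heuristics, and features learned from the transitions.

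Second, the last condition in (2) says that $\widehat P$ really is a model of the world. Lemma 2 of [1] bounds the per-step gap between likelihood and surrogate by $\gamma H(B+\log|\mathcal A|)\langle d^{\rm E},\|\widehat P-P\|_1\rangle$. With two actions and $B\ge1$, our condition asks that this bound be $O(\varepsilon)$. In the instance of the next section it holds automatically for every $\widehat P$ in the convex hull of $\mathcal M$.

## 3 The world model and statistical lower bound

We must exclude every reward in $\mathcal F$ at once. To do so, we compare the expert with a *decoy*: a policy with more entropy and almost the same expected value of every feature.

**Lemma 1.** Let $d,d'$ be occupancies under a kernel $\bar P$. For every $\widehat P$ and every $f$ with $\|f\|_\infty\le B$,
$$\langle d,-\log\pi_{\widehat P,f}\rangle\ \ge\ \mathrm{Ent}(d')+\langle d'-d,f\rangle-BH\big\langle|d'-d|,\|\widehat P-\bar P\|_1\big\rangle.$$

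The proof is in Appendix C. Our decoy exploits transitions that the data almost never test.

**The instance.** Fix integers $1\le h\le D$ and a horizon $H\ge100D^2$. Let $\mathcal A=\mathbb F_2$, $W=\mathbb F_2^D\setminus\{0\}$ and $\Theta=[-1,1]^{D+1}$. A secret $\sigma\in\mathbb F_2^D$ determines the reward parameter by $\theta^\sigma_0=1$ and $\theta^\sigma_i=(-1)^{\sigma_i}$.

We first define a reference kernel $\bar P$, which does not depend on $\sigma$. There are four kinds of states, and only the first carries reward.

1. **Sinks** $[i,c]$, for $0\le i\le D$ and $c\in\mathbb F_2$, are absorbing with reward $(-1)^c\theta_i$.
2. **Checkers** $(w,t,c)$, for $w\in W$, $0\le t<D$ and $c\in\mathbb F_2$, represent the claim $\sum_{i>t}w_i\sigma_i=c$. With probability $1/(2D)$, action $a$ leads to $[t+1,a]$ if $w_{t+1}=1$ and to $[0,a]$ if $w_{t+1}=0$. Otherwise it leads to $(w,t+1,c+a)$, where $(w,D,c)$ means $[0,c]$.
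3. **Probes** $p_w$ are indexed by $w\in W$. Action $a$ leads to $(w,0,a)$ with probability $1/(\gamma G)$ and otherwise stays at $p_w$. The constant $G$ depends only on the checkers and is given in Lemma 2.
4. **Trees.** Each rank-$h$ matrix $A\in\mathbb F_2^{h\times D}$ has a binary tree of depth $h$, in which the action sequence $x\in\mathbb F_2^h$ leads to the leaf $(A,x)$. There either action draws a uniform nonzero $y\in\mathbb F_2^h$ and leads to $(A^\top y,0,y\cdot x)$.

The leaf $(A,A\sigma)$ always produces a true claim. Every other leaf does so about half the time. The true kernel $P_\sigma$ removes this advantage: at each leaf $(A,A\sigma)$, it uses the average transition law of the other leaves of that tree. Elsewhere $P_\sigma=\bar P$. We set $\mathcal M=\{P_\sigma\}$.

The initial distribution has mass $\eta_1$ spread uniformly over the roots and mass $\eta_2=1-\eta_1$ spread uniformly over the probes. With $\tau=\tanh1$, these masses are determined by
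$$I_1=\tau I_2,\qquad\text{where}\quad I_1=\eta_1\gamma^{h+1},\quad I_2=\eta_2\frac H{G+H}. \tag{3}$$
The data distribution $\mu$ is the occupancy of the uniform policy under $P_\sigma$.

**Lemma 2.** Under $r_{\theta^\sigma}$, the soft value of $(w,0,c)$ is $v_0+G(-1)^{c+w\cdot\sigma}$, where $v_0$ and $G$ depend only on $D,H$, and
$$H/(5D)\le G\le H/(2D).$$
The expert for $(P_\sigma,\theta^\sigma)$ is uniform in every tree, and at $p_w$ it chooses $w\cdot\sigma$ with probability $(1+\tau)/2$. Assumption 2 holds with $C=8$.

The decoy walks to the leaf $A\sigma$ in each tree. It acts uniformly at leaves and probes, and follows the expert elsewhere. Let $d_\sigma$ and $d'_\sigma$ be the occupancies of the expert and the decoy **under $\bar P$**. Let $\bar\mu$ be the occupancy of the uniform policy under $\bar P$. Call the state-action pairs at probes and trees the *front*.

**Lemma 3.** For uniformly random $\sigma$, the following hold.

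(a) $d_\sigma=d'_\sigma$ outside the front, and $\mathbb E d_\sigma=\mathbb E d'_\sigma=\bar\mu$ on the front.

(b) $\mathrm{Ent}(d'_\sigma)-\mathrm{Ent}(d_\sigma)\ge1/(100D)$ for every $\sigma$.

(c) For every fixed $f$, $\ \mathbb E\langle d'_\sigma-d_\sigma,f\rangle^2\le2^{h+1-D}\langle\bar\mu,f^2\rangle$.

The proofs are in Appendices D and E. A transition sample differs from one drawn under $\bar P$ with probability at most $2^{-h}$. By (c), it takes roughly $2^{D-h}$ features to distinguish the decoy from the expert. The product of these two costs is $2^D$ for every $h$.

**Theorem 1 (Lower bound).** Let $D\ge1$, $H\ge100D^2$, $B\ge1$ and $\varepsilon=10^{-4}/D$. Suppose that the positive integers $n,q$ satisfy
$$\Big(n+\frac B\varepsilon\Big)\,q\ \le\ \frac{\varepsilon^2}{40B^2}\,2^D. \tag{4}$$
Then there is a problem with $|\mathcal A|=2$, $|\mathcal M|\le2^D$, $k=D+1$ and $C=8$ with the following property. Every $(q,B)$ two-stage method is $\varepsilon$-accurate with probability at most $1/4$ for some $(P,\theta^*)$. This holds even if its second stage is given $(P,\theta^*)$.

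The proof is in Appendix F. In the unnormalized likelihood of [1], the loss threshold is $H\varepsilon=\Omega(H/D)$.

The proof also covers kernel classes $\{\langle v,\psi(s,a)\rangle:\|v\|\le N\}$ of any dimension with $\|\psi(s,a)\|\le1$. One keeps the constraint $\|f\|_\infty\le B$ and replaces $q$ by $N^2/B^2$ in (4), for $N\ge B$.

## 4 Algorithm design

To match Theorem 1, we give the second stage several penalties and let it learn their mixture. Suppose there are $m$ independent demonstration pairs from $d^{\rm E}$, with empirical distribution $\widehat d$. Put
$$R=H(2+\log|\mathcal A|),\qquad\Lambda=\log(4|\mathcal M|/\delta).$$

> **Algorithm 1: Offline ML-IRL with $g$ penalty features**
>
> 1. Let $\widehat P\in\mathcal M$ maximize the log-likelihood of the transitions. Let $\mathcal V$ contain the models whose log-likelihood is within $\Lambda$ of the maximum.
> 2. Partition $\mathcal V$ into at most $g$ nonempty groups $\mathcal V_j$, each of size at most $K=\lceil|\mathcal M|/g\rceil$. Set $U_j=-\frac R2\max_{T\in\mathcal V_j}\|T-\widehat P\|_1$.
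> 3. For a probability vector $\lambda$, write $U_\lambda=\sum_j\lambda_jU_j$. Find a maximizer $(\hat\theta,\hat\lambda)$ of
> $$\Phi(\theta,\lambda)=\langle\widehat d,r_\theta\rangle-(1-\gamma)V_{\widehat P,\,r_\theta+U_\lambda}(\eta).$$
> 4. Return $f=r_{\hat\theta}+U_{\hat\lambda}$ and $\pi_{\widehat P,f}$.

This is a $(k+g,1+R)$ two-stage method. The objective is jointly concave because the soft value is convex in the reward. It is the surrogate of [1] without the expert's expected penalty. Coverage makes that term small, so no demonstrations are needed to estimate it. The set $\mathcal V$ is the version space of [4].

**Theorem 2 (Upper bound).** There is an absolute constant $c$ such that the following holds for $\varepsilon,\delta\in(0,1)$. Under Assumptions 1 and 2, Algorithm 1 is $\varepsilon$-accurate with probability at least $1-\delta$ if
$$n\ge\frac{c\,CH^2R^2\Lambda}{\varepsilon^2}\Big\lceil\frac{|\mathcal M|}g\Big\rceil,\qquad m\ge\frac{c\,(k+\log(1/\delta))}{\varepsilon^2}.$$

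The proof is in Appendix G.

**Corollary 1 (Tight trade-off).** Consider all problems with $|\mathcal A|=2$, $C=8$, $|\mathcal M|\le2^D$, $k=D+1$ and $H=100D^2$. Put $\varepsilon=10^{-4}/D$ and $B=1+R$. For $q>k$, let $n^*(q)$ be the least positive $n$ for which each such problem has a $(q,B)$ method that is $\varepsilon$-accurate with probability at least $3/4$. Then, up to factors polynomial in $D$,
$$n^*(q)\asymp\max\{1,\ 2^D/q\}.$$

The lower bound is Theorem 1. The upper bound is Theorem 2 with $g=q-k\ge q/(k+1)$.

Linearity is the source of this cost. Take $g=|\mathcal M|$, and let $\lambda(\theta)$ minimize $V_{\widehat P,r_\theta+U_\lambda}(\eta)$. The family $r_\theta+U_{\lambda(\theta)}$ is built from the transitions alone and has only $k$ parameters. By Theorem 2, it succeeds with polynomially many transitions. Thus one can have any two of polynomially many transitions, polynomially many reward parameters, and a linear reward parameterization, but not all three.

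## 5 Analysis of fixed penalties

For the exact architecture of [1], with rewards $r_\theta+U$ and one penalty $U$, we can reach constant accuracy and allow $U$ to be unbounded. We can also treat the true regularized return
$$J(\pi)=H\big(\langle d^\pi_P,r_{\theta^*}\rangle+\mathrm{Ent}(d^\pi_P)\big).$$

**Theorem 3 (Fixed penalties).** Let $\varepsilon_0=10^{-10}$, and let $h$ be an integer with $1/\varepsilon_0\le h\le\varepsilon_0H$. There is a problem with $|\mathcal A|=2$, $k=h+1$, $|\mathcal M|\le2^h+1$ and $C=4$ with the following property. Consider any rule that maps $n\le e^{h/40}$ transitions to a kernel $\widehat P$ and a real function $U$. For some $(P,\theta^*)$, with probability at least $1/3$, no policy $\pi=\pi_{\widehat P,r_\theta+U}$ with $\theta\in\Theta$ satisfies either of these conditions:

- **(F)** $\ \mathcal E(\pi)\le\varepsilon_0$ and $H\langle d^{\rm E},\|\widehat P-P\|_1\rangle\le\varepsilon_0$.
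- **(R)** $\ J(\pi^{\rm E})-J(\pi)\le\varepsilon_0h$ and $H\langle d^\pi_P,\|\widehat P-P\|_1\rangle\le\varepsilon_0$.

Condition (R) expresses the usual aim of conservatism: a good policy that stays where the model is accurate. For $h=\Theta(H)$, it tolerates a return loss proportional to the horizon. The proof is in Appendix H.

**Proposition 1.** Let $m$ be as in Theorem 2, with $c$ large enough. One fixed penalty with values in $[-R,0]$, followed by maximization of $\Phi$, is $\varepsilon$-accurate with probability at least $1-\delta$ if
$$n\ge\frac{c\,CH^2R^2\Lambda}{\varepsilon^2}\,\min\big\{|\mathcal M|,\ (9/\varepsilon)^k,\ e^{2R}\big\}.$$

The proof is in Appendix I. For two actions and $C=4$, let $n_{\rm fix}$ be the worst-case number of transitions needed to achieve (F) with probability $3/4$. When $z=\min\{H,k,\log|\mathcal M|\}$ is large enough, Theorem 3 with $h=\lfloor\varepsilon_0z\rfloor$ and Proposition 1 give
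$$e^{\Omega(z)}\ \le\ n_{\rm fix}\ \le\ e^{O(z)}H^4\log|\mathcal M|.$$

## 6 Conclusion

Coverage of the expert is enough to fit a general world model and to justify the likelihood surrogate. It does not ensure that a small linear reward class can explain the expert inside that model. In the worst case, the product of the numbers of transitions and reward features must be nearly as large as the model class, and this much suffices. Polynomial guarantees for general world models are possible when the penalty is allowed to depend nonlinearly on the reward being learned.

# Appendix

## Limitations

The lower bounds concern methods that fix the world model and the features before seeing demonstrations. They do not apply to all offline IRL algorithms, or to conservatism that deliberately distorts the dynamics.

Some accuracy condition on $\widehat P$ is needed. In Section 3, a kernel that sends all leaves to one state reproduces the expert's policy, while predicting the wrong outcome at every leaf.

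The accuracy in Theorem 1 is of order $1/\log|\mathcal M|$. We reach constant accuracy only for fixed penalties. Algorithm 1 enumerates $\mathcal M$, and we have not optimized constants or polynomial factors.

## A Related work

**Offline IRL and imitation learning.** The closest works are [1] and MILO [2]. MILO assumes a pointwise calibrated uncertainty estimate and constructs one for tabular, linear and Gaussian process models. Wei et al. [5] learn the reward together with an adversarial world model, and report empirical gains over two-stage methods. Our results give a worst-case reason for such coupling. The papers [8, 9] study offline recovery of feasible rewards, and [10] studies rates in the number of demonstrations. Viano et al. [11] prove offline imitation lower bounds under value realizability. Our instances, in contrast, have realizable dynamics and are learnable with polynomially many samples.

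**Offline RL.** Additive uncertainty penalties were popularized by [3]. Uehara and Sun [4] obtain $\log|\mathcal M|$ dependence under single-policy coverage when the reward is known. The methods of [6, 7] improve on pointwise bonuses by polynomial factors in linear settings. With a known reward, an unrestricted penalty can encode any policy. A separation against *all* penalties therefore requires the penalty to be fixed before the reward is known, as it is in [1].

**Techniques.** Lemma 1 is a perturbed form of maximum entropy duality [12]. Using orthogonality of parities against linear and kernel classes is a standard idea [13, 14], and the leaves use the Hadamard code. The new step is the MDP that makes the expert and decoy agree exactly on all rewarded states, while their remaining difference is nearly orthogonal to every fixed feature. Theorem 2 adapts the pessimism arguments of [3, 4].

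## B Auxiliary lemmas

The following three facts are standard.

**Lemma 4.** Put $\rho=7\sqrt{C\Lambda/n}$ and $b_T=\|T-\widehat P\|_1$. With probability at least $1-\delta/2$, we have $P\in\mathcal V$ and $\langle d^{\rm E},b_T^2\rangle\le\rho^2$ for all $T\in\mathcal V$.

*Proof.* Let $X_T$ be the log-likelihood of $T$ minus that of $P$. Since $\mathbb Ee^{X_T}\le1$, we have $\Pr(X_T>\Lambda)\le e^{-\Lambda}$.

The inequality $\sum_{s'}\sqrt{TP}\le1-\|T-P\|_1^2/8$ gives
$$\mathbb Ee^{X_T/2}\le\exp\big(-n\langle\mu,\|T-P\|_1^2\rangle/8\big).$$
Hence $\Pr(X_T\ge-\Lambda)\le e^{-\Lambda}$ whenever $\langle\mu,\|T-P\|_1^2\rangle>12\Lambda/n$.

By a union bound, with probability $1-\delta/2$ we have $P\in\mathcal V$ and $\langle\mu,\|T-P\|_1^2\rangle\le12\Lambda/n$ throughout $\mathcal V$. The triangle inequality and coverage then give $\langle d^{\rm E},b_T^2\rangle\le48C\Lambda/n$. ∎

**Lemma 5.** With probability at least $1-\delta/2$,
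$$\zeta:=\sup_{\theta\in\Theta}|\langle\widehat d-d^{\rm E},r_\theta\rangle|\le2\sqrt{2\log(4\cdot5^k/\delta)/m}.$$

*Proof.* The sup-norm unit ball of $\mathrm{span}(\phi_1,\dots,\phi_k)$ has a $1/2$-net of size at most $5^k$. The norm of a linear functional is at most twice its largest absolute value on this net. Apply Hoeffding's inequality at each net point. ∎

**Lemma 6.** If $Y,Z\subset\{\pm1\}^h$ are at Hamming distance at least $t$, then $|Y||Z|\le4^he^{-t^2/h}$.

*Proof.* Let $a$ be the mean distance from a uniform point to $Y$. The bounded differences inequality [15] gives $|Y|/2^h\le e^{-2a^2/h}$ and $|Z|/2^h\le e^{-2(t-a)_+^2/h}$. Multiply, and use $a^2+(t-a)_+^2\ge t^2/2$. ∎

## C Proof of Lemma 1

Let $\ell=-\log\pi_{\widehat P,f}$ and $V=V_{\widehat P,f}$. Applying (1) to $d$ and $d'$ and subtracting gives
$$\langle d,\ell\rangle=\langle d',\ell\rangle+\langle d'-d,f\rangle+\gamma\langle d'-d,(\widehat P-\bar P)V\rangle.$$
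Gibbs' inequality gives $\langle d',\ell\rangle\ge\mathrm{Ent}(d')$. Also $\|V-H\log|\mathcal A|\|_\infty\le BH$, so $|(\widehat P-\bar P)V|\le BH\|\widehat P-\bar P\|_1$. ∎

## D Proof of Lemma 2

Throughout, we use $\gamma^{D+1}\ge1-(D+1)/H\ge0.98$.

**Checkers.** Put $\alpha=\gamma H/(2D)$ and $\beta=\gamma(1-1/(2D))$. We show by backward induction that
$$V(w,t,c)=v_t+G_t\chi,\qquad\chi=(-1)^{c+\sum_{i>t}w_i\sigma_i},$$
where $v_t$ and $G_t\ge0$ do not depend on $w$ or $\sigma$. At $t=D$ this holds with $G_D=H$.

For action $a$, let $\xi=(-1)^{a+w_{t+1}\sigma_{t+1}}$. The sink reached with probability $1/(2D)$ has value $H\log2+H\xi$, and the next checker has sign $\chi\xi$. The two action values are therefore a common constant plus $\pm(\alpha+\chi\beta G_{t+1})$. This proves the claimed form, with
$$G_t=\tfrac12\log\frac{\cosh(\alpha+\beta G_{t+1})}{\cosh(\alpha-\beta G_{t+1})}\ge0.$$
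The function $\log(2\cosh x)$ is even, is 1-Lipschitz, and lies between $|x|$ and $|x|+\log2$. Hence
$$\min\{\alpha,\beta G_{t+1}\}-0.35\le G_t\le\alpha.$$
Induction gives $G_t\ge\beta^{D-t}\alpha-0.35(D-t)$. Set $G=G_0$. Using $(1-1/(2D))^D\ge1/2$,
$$\frac H{2D}\ge G\ge\frac{0.98H}{4D}-0.35D\ge\frac H{5D}.$$
In particular $1/(\gamma G)\le1$, so the probes are well defined.

**Probes and trees.** The action values at $p_w$ are a common constant plus $(-1)^{a+w\cdot\sigma}$. This gives the stated probability.

At a leaf with $x\ne A\sigma$, the mean sign of the resulting claim is
$$\mathbb E_{y\ne0}(-1)^{y\cdot(x+A\sigma)}=-1/(2^h-1).$$
Under $P_\sigma$, the remaining leaf has the same mean. All leaves thus have equal action values, and the expert is uniform in the trees.

**Coverage.** For a checker $(w,0,c)$, define its *inflow* as $\sum_t\gamma^t\Pr(s_t=(w,0,c))$. A run started at a probe spends expected discounted time
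$$\frac1{1-\gamma+1/G}=\frac{GH}{G+H}$$
there, and contributes total inflow $H/(G+H)$.

For every nonzero $y$, the vector $A^\top y$ is uniform on $W$. Hence, under $P_\sigma$ or $\bar P$ and for any policy, the pair $(w,0,\cdot)$ receives inflow $I_1/|W|$ from the trees and $I_2/|W|$ from the probes.

Group checkers and sinks into pairs that differ only in the bit $c$. The total occupancy of each pair is then independent of the policy. The uniform policy gives each member at least a quarter of this total. For $t=0$ the probes alone supply a fraction $1/(2(1+\tau))$, and at all later states the bit is uniform.

On the front, the expert and the uniform policy have equal state occupancies. State ratios are thus at most $4$ everywhere, and action ratios are at most $2$. ∎

## E Proof of Lemma 3

**(a)** Under $\bar P$, the expert's uniform leaf makes $y\cdot x$ uniform given $(A,y)$. The decoy's leaf always gives a true claim. The inflows to the pair $(w,0,\cdot)$, multiplied by $|W|$, are as follows.

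| | True claim | False claim |
|---|---|---|
| Expert | $I_1/2+I_2(1+\tau)/2$ | $I_1/2+I_2(1-\tau)/2$ |
| Decoy | $I_1+I_2/2$ | $I_2/2$ |

The rows agree by (3). The policies coincide from then on, so $d_\sigma=d'_\sigma$ outside the front. The statement about means holds because $w\cdot\sigma$ and $A\sigma$ are uniform.

**(b)** Since $\tau<0.77<\gamma^{h+1}$, equation (3) gives $\eta_1\le1/2\le\eta_2$. At a probe, the decoy gains at least $\tau^2/2\ge0.29$ in entropy per step, by Pinsker's inequality. The discounted time spent there is $GH/(G+H)\ge2G/3$. In a tree, it loses at most $h\log2$ in total. By (a), there is no other difference. Therefore
$$H\big(\mathrm{Ent}(d'_\sigma)-\mathrm{Ent}(d_\sigma)\big)\ge\frac{0.29\,G}3-0.35D\ge(0.019-0.0035)\frac HD\ge\frac H{100D}.$$

**(c)** Let $N_1$ and $N_2$ be the contributions of trees and probes to $\langle\bar\mu,f^2\rangle$. We expand the two parts of $\langle d'_\sigma-d_\sigma,f\rangle$ in the orthonormal characters $(-1)^{w\cdot\sigma}$.

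Let $m_2\le1$ be the total occupancy of the probes. The probe part is $\sum_{w\in W}a_w(-1)^{w\cdot\sigma}$, where
$$a_w=-\frac{m_2\tau}{2|W|}\big(f(p_w,0)-f(p_w,1)\big).$$
Hence $\sum_wa_w^2\le N_2/|W|$.

For the trees, let $F_A(x)=(1-\gamma)\eta_1\sum_{t=0}^h\gamma^tf(s_t,a_t)$ along the path to $(A,x)$, with the last term averaged over both actions. Write $F_A(x)=\sum_y\widehat F_A(y)(-1)^{y\cdot x}$. The tree part is
$$\mathbb E_A\big[F_A(A\sigma)-\mathbb E_xF_A(x)\big]=\sum_{w\in W}b_w(-1)^{w\cdot\sigma},\qquad b_w=\mathbb E_A\sum_{y:\,A^\top y=w}\widehat F_A(y).$$
The inner sum has at most one term. By symmetry, it is nonempty with probability $(2^h-1)/|W|$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_wb_w^2\le\frac{2^h-1}{|W|}\,\mathbb E_{A,x}F_A(x)^2\le\frac{2^h-1}{|W|}N_1.$$
The last step is Cauchy–Schwarz again, since the weights in $F_A$ sum to at most one.

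Combining the two parts,
$$\mathbb E\langle d'_\sigma-d_\sigma,f\rangle^2\le\frac{\big(\sqrt{N_2}+\sqrt{(2^h-1)N_1}\big)^2}{|W|}\le\frac{2^h(N_1+N_2)}{|W|}.$$
Finally, $|W|\ge2^{D-1}$. ∎

## F Proof of Theorem 1

Let $h$ be the least integer with $2^h\ge10(n+B/\varepsilon)$. By (4),
$$qB^2\,2^{h+1-D}\le\varepsilon^2. \tag{5}$$
In particular $h<D$. Use the instance of Section 3 with uniform $\sigma$, and write $d^{\rm E}_\sigma$ for the expert's occupancy under $P_\sigma$.

**Step 1: comparison with the reference kernel.** We claim that
$$d^{\rm E}_\sigma\ge\tfrac12d_\sigma,\qquad d^{\rm E}_\sigma\ge\tfrac15\bar\mu\ \text{ on the front},\qquad\langle\bar\mu,\|P_\sigma-\bar P\|_1\rangle\le2^{-h}/H. \tag{6}$$

On the front, $d^{\rm E}_\sigma=d_\sigma$. Passing from $\bar P$ to $P_\sigma$ cannot reduce the inflow to a false claim. At least half of the inflow to a true claim comes from probes, and that part is unchanged. Later occupancies are nonnegative linear functions of these inflows, which proves the first inequality.

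The second follows from $1-\tau>1/5$. The third holds because the modified leaves have total occupancy at most $(1-\gamma)\eta_12^{-h}$, and $\eta_1\le1/2$.

Since $d^{\rm E}_\sigma=\bar\mu$ at the leaves, (6) also gives $BH\langle d^{\rm E}_\sigma,\|P_{\sigma'}-P_\sigma\|_1\rangle\le2B2^{-h}\le\varepsilon$ for all $\sigma'$. This proves the claim in Section 2 about the convex hull of $\mathcal M$.

**Step 2: a fixed first-stage output serves few secrets.** Fix $(\widehat P,\mathcal F)$. Say that it *serves* $\sigma$ if some $f\in\mathcal F$ with $\|f\|_\infty\le B$ satisfies (2) for $(P_\sigma,\theta^\sigma)$. We may assume that at least one secret is served.

Let $e$ equal $\|\widehat P-\bar P\|_1$ on the front and zero elsewhere. Applying (2) and (6) to a served secret gives
$$BH\langle\bar\mu,e\rangle\le5\varepsilon+B2^{-h}\le6\varepsilon.$$
Define
$$Z_\sigma=\sup_{f\in\mathcal F,\ \|f\|_\infty\le B}|\langle d'_\sigma-d_\sigma,f\rangle|+BH\langle d_\sigma+d'_\sigma,e\rangle.$$
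By Lemma 3(a), the second term has mean at most $12\varepsilon$.

For the first term, choose an orthonormal basis $(f_i)$ of the image of $\mathcal F$ in $L^2(\bar\mu)$. It has at most $q$ elements. The measure $d'_\sigma-d_\sigma$ vanishes outside the support of $\bar\mu$, so the square of the supremum is at most $B^2\sum_i\langle d'_\sigma-d_\sigma,f_i\rangle^2$. By Lemma 3(c) and (5), this has mean at most $\varepsilon^2$. Hence $\mathbb EZ_\sigma\le13\varepsilon$.

For a kernel class, sum over the coordinates of $\psi$ instead. The mean square is then at most $N^22^{h+1-D}$.

Now suppose that $f$ serves $\sigma$. By (6), Lemma 1 and Lemma 3(a, b),
$$2\varepsilon\ge2\mathcal E(\pi_{\widehat P,f})\ge\langle d_\sigma,-\log\pi_{\widehat P,f}\rangle-\mathrm{Ent}(d_\sigma)\ge\frac1{100D}-Z_\sigma=100\varepsilon-Z_\sigma.$$
By Markov's inequality, at most a fraction $13/98$ of the secrets are served.

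**Step 3: the data hide the secret.** One sample can be generated by running the uniform policy for a geometric time and recording the next transition. Runs under $P_\sigma$ and $\bar P$ can be coupled to agree unless they visit a modified leaf, which has probability at most $2^{-h}$. The two laws of the dataset are therefore within total variation $n2^{-h}\le1/10$.

When the data come from $\bar P$, the output $(\widehat P,\mathcal F)$ is independent of $\sigma$. The success probability averaged over $\sigma$ is thus at most $13/98+1/10<1/4$. ∎

## G Proof of Theorem 2

Work on the events of Lemmas 4 and 5, and write $V^*_\theta=V_{P,r_\theta}$.

**Pessimism.** The values of $V^*_\theta$ lie in an interval of length $R$. Hence $|(\widehat P-P)V^*_\theta|\le\frac R2b_P$. If $U\le-\frac R2b_P$, it follows that
$$r_\theta+U+\gamma\widehat PV^*_\theta\le r_\theta+\gamma PV^*_\theta.$$
The soft Bellman operator is a monotone contraction, so
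$$V_{\widehat P,r_\theta+U}\le V^*_\theta. \tag{7}$$

**A general bound.** Suppose that each $U_j$ is formed from at most $K$ members of $\mathcal V$, and that some $\lambda^*$ and $\Delta\ge0$ satisfy
$$V_{\widehat P,\,r_{\theta^*}+U_{\lambda^*}}(\eta)\le V^*_{\theta^*}(\eta)+H\Delta. \tag{8}$$
Since $\max_Tb_T\le(\sum_Tb_T^2)^{1/2}$, Lemma 4 gives $\langle d^{\rm E},-U_\lambda\rangle\le\frac R2\sqrt K\rho$ for all $\lambda$.

Also $U_\lambda\in[-R,0]$, so each penalized value function has range of length at most $R+HR\le2HR$. The last term of (1), with $d=d^{\rm E}$ and $T=P$, is therefore at most $HR\rho$ in absolute value. For the returned policy $\hat\pi$, this yields
$$\langle d^{\rm E},-\log\hat\pi\rangle\le-\Phi(\hat\theta,\hat\lambda)+\zeta+\tfrac32HR\sqrt K\rho.$$
By optimality and (8),
$$-\Phi(\hat\theta,\hat\lambda)\le(1-\gamma)V^*_{\theta^*}(\eta)-\langle d^{\rm E},r_{\theta^*}\rangle+\Delta+\zeta=\mathrm{Ent}(d^{\rm E})+\Delta+\zeta.$$
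Consequently
$$\mathcal E(\hat\pi)\le\Delta+2\zeta+\tfrac32HR\sqrt K\rho. \tag{9}$$

In Algorithm 1, let $\lambda^*$ select the group containing $P$. Then (7) gives (8) with $\Delta=0$, and the stated sample sizes make (9) at most $\varepsilon$. The second quantity in (2) is at most $(1+R)H\rho\le\varepsilon$. ∎

## H Proof of Theorem 3

**The instance.** Let $\mathcal A=\{0,1\}$ and $\Theta=[-1,1]^{h+1}$. Put $\omega_0=1/2$ and $\omega_j=1/(2h)$ for $1\le j\le h$.

There are absorbing probes $p_0,\dots,p_h$ with rewards $r_\theta(p_j,a)=a\theta_j$. There is also one binary tree, with zero reward and leaves $x\in\{\pm1\}^h$. The initial distribution gives mass $1/2$ to the root and $\omega_j/2$ to $p_j$.

Under the reference kernel $\bar P$, action $0$ at a leaf leads to an absorbing state with reward $0$. Action $1$ leads to an absorbing state $o_x$ with reward $\omega_0\theta_0+\sum_{j\ge1}\omega_j\theta_jx_j$.

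For $u\in\{\pm1\}^h$, the kernel $P_u$ changes action $1$ at leaves with $\langle u,x\rangle\ge h/4$. It leads there to an absorbing state with reward $\theta_0$. Let $\mathcal M=\{\bar P\}\cup\{P_u\}$, and let the data come from the uniform policy. We use two kinds of candidates for $(P,\theta^*)$.

- The **taker** has $P=\bar P$ and $\theta^*=(1/8,0)$. Its preferred leaf action is $a^*=1$.
- The **decliner $u$** has $P=P_u$ and $\theta^*=(-1/2,u)$. Its preferred leaf action is $a^*=0$.

For either kind, $a^*$ has the same value at all leaves and beats the other action by at least $\gamma H/16\ge H/20$. Put $\iota=e^{-H/20}$. The expert takes the other action with probability at most $\iota$.

Leaf values lie in an interval of length $\iota$, and by induction so do the values at each depth. Each action on the way to a leaf thus has probability within a factor $e^\iota$ of $1/2$. Each leaf is reached from the root with probability at most $2\cdot2^{-h}$. Since the expert is uniform after leaving the tree, $C=4$.

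**Step 1: consequences of success.** Fix $(\widehat P,U)$, and put $e=\|\widehat P-\bar P\|_1$ and $\beta=10^{-3}$. Suppose that $\pi=\pi_{\widehat P,r_\theta+U}$ satisfies (F) or (R) for some candidate. Let $\pi^\circ=\pi^{\rm E}$ in case (F) and $\pi^\circ=\pi$ in case (R). Let $\Pi,\Pi^{\rm E},\Pi^\circ$ be the corresponding laws of the leaf and leaf action, starting from the root.

Consider the path $s_0,a_0,\dots,s_h,a_h,s_{h+1}$ through $x$ with $a_h=a^*$. Along it, $P=\bar P$. Define
$$\mathrm{err}(x)=\sum_{t\le h}e(s_t,a_t)+H\sum_a\pi(a|s_{h+1})e(s_{h+1},a),$$
$$Y=\{x:\ \Pi(x,a^*)\ge\exp(-\beta H),\ \ \mathrm{err}(x)\le\beta\}.$$
We claim that
$$|Y|\ge2^h\exp(-\beta h). \tag{10}$$

The root has mass $1/2$, we have $\gamma^{h+1}\ge1/2$, and $\pi^\circ\ge\pi/2$ at $s_{h+1}$. The model accuracy condition therefore gives $\sum_x\Pi^\circ(x,a^*)\mathrm{err}(x)\le8\varepsilon_0$. Paths with action $a^*$ and $\mathrm{err}>\beta$ thus have $\Pi^\circ$-mass at most $8\varepsilon_0/\beta$.

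*In case (F)*, the chain rule gives $\mathrm{KL}(\Pi^{\rm E}\|\Pi)\le4\varepsilon_0H$. The entropy of $\Pi^{\rm E}$ is at most $h\le\varepsilon_0H$. By Markov's inequality, paths with $\Pi<\exp(-\beta H)$ have $\Pi^{\rm E}$-mass at most $5\varepsilon_0/\beta$. Thus $\Pi^{\rm E}(Y\times\{a^*\})\ge1/2$, and $|Y|\ge2^h/4$.

*In case (R)*, identity (1) gives $J(\pi^{\rm E})-J(\pi)=H\,\mathbb E_{d^\pi_P}\mathrm{KL}(\pi\|\pi^{\rm E})$. Hence $\mathrm{KL}(\Pi\|\Pi^{\rm E})\le4\varepsilon_0h$. By data processing, every event $E$ satisfies
$$\Pi(E)\log\frac1{\Pi^{\rm E}(E)}\le4\varepsilon_0h+\log2\le5\varepsilon_0h.$$
The wrong leaf action therefore has $\Pi$-mass at most $100\varepsilon_0^2$. Paths with $\Pi<\exp(-\beta H)$ have total mass at most $2^{h+1}\exp(-\beta H)$. So $\Pi(Y\times\{a^*\})\ge1/2$, and the last display gives $|Y|\ge2^{h-1}\exp(-10\varepsilon_0h)$. This proves (10) in both cases.

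For the probes, let $z_j=|\pi(1|p_j)-\pi^{\rm E}(1|p_j)|$ and
$$\kappa_j=\min\{4,\ 40z_j+H(e(p_j,0)+e(p_j,1))\}.$$
In both cases, Pinsker's inequality gives $\sum_j\omega_jz_j\le\sqrt{\varepsilon_0}$. If $z_j\le0.1$, both policies give each action probability at least $0.16$, so
$$\kappa_j\le40z_j+7H\sum_a\pi^\circ(a|p_j)e(p_j,a).$$
This bound is trivial if $z_j>0.1$. Summing,
$$\sum_j\omega_j\kappa_j\le40\sqrt{\varepsilon_0}+14\varepsilon_0\le\beta. \tag{11}$$

**Step 2: comparing two successful policies.** Suppose that $\theta^1$ succeeds for decliner $u$ and $\theta^2$ succeeds for the taker. Use superscripts for their associated quantities. Their soft values in the conservative MDP have difference $\Psi=V^1-V^2$ with $\|\Psi\|_\infty\le2H$, whatever $U$ is.

The penalty cancels in the difference of the two log-odds at $p_j$. That difference equals $\theta^1_j-\theta^2_j$, up to an error of at most $2H(e(p_j,0)+e(p_j,1))$. If $z_j^i\le0.1$, the log-odds of $\pi^i$ is within $8z^i_j$ of $\theta^{*i}_j$. Therefore
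$$\big|(\theta^1-\theta^2)_j-(\theta^{*1}-\theta^{*2})_j\big|\le\kappa^1_j+\kappa^2_j,$$
where the inequality is trivial if either $\kappa^i_j=4$.

Assume that some $x\in Y^2$ has $\langle u,x\rangle\ge7h/8$. By (11),
$$(r_{\theta^1}-r_{\theta^2})(o_x)\ge\tfrac3{16}-\tfrac1{16}-2\beta=\tfrac18-2\beta.$$
Along the path through $(x,1)$, the Bellman equations and $\log\pi^1\le0$ give
$$\Psi(s_t)\ge\log\pi^2(a_t|s_t)+\gamma\Psi(s_{t+1})-2He(s_t,a_t),\qquad t\le h.$$
At $o_x$, average the difference of the Bellman equations over $a\sim\pi^2$ and use $\mathrm{KL}(\pi^2\|\pi^1)\ge0$. This gives
$$\Psi(o_x)\ge H(\tfrac18-2\beta)-2H^2\sum_a\pi^2(a|o_x)e(o_x,a).$$
Combining these inequalities,
$$\Psi(\text{root})\ge\tfrac H2(\tfrac18-2\beta)+\log\Pi^2(x,1)-2H\,\mathrm{err}^2(x)\ge(\tfrac1{16}-4\beta)H.$$

Now exchange the roles of the two policies, and use any path $(x',0)$ with $x'\in Y^1$. Both rewards vanish on this path, so the same argument gives $-\Psi(\text{root})\ge-3\beta H$. This contradicts $7\beta<1/16$.

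**Step 3: counting.** If the taker is served, fix one successful $\theta^2$. By Step 2, every served decliner is at Hamming distance more than $h/16$ from $Y^2$. By (10) and Lemma 6, the fraction of such $u$ is at most $\exp(\beta h-h/256)\le\exp(-h/400)$.

Choose the taker with probability $1/2$, and a uniform decliner otherwise. Any fixed $(\widehat P,U)$ then succeeds with probability at most $1/2+\exp(-h/400)$.

By Hoeffding's inequality, the uniform policy reaches a modified leaf with probability at most $\exp(-h/32)$. The coupling from Appendix F therefore adds at most $n\exp(-h/32)\le\exp(-h/160)$. The average success probability is below $2/3$. ∎

## I Proof of Proposition 1

The first term of the minimum is Theorem 2 with $g=1$. For the other two, we verify (8) and apply (9). The bound on model accuracy is unchanged.

**Small reward dimension.** Choose $\mathcal N\subset\Theta$ whose rewards form an $\varepsilon/4$-net in sup norm, with $|\mathcal N|\le(9/\varepsilon)^k$. For each $\theta\in\mathcal N$, let $T_\theta$ minimize $V_{\widehat P,\,r_\theta-Rb_T/2}(\eta)$ over $T\in\mathcal V$. Set
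$$U=-\tfrac R2\max_{\theta\in\mathcal N}b_{T_\theta}.$$
Since $P\in\mathcal V$, monotonicity and (7) give $V_{\widehat P,r_\theta+U}(\eta)\le V^*_\theta(\eta)$ for all $\theta\in\mathcal N$. Soft values are $H$-Lipschitz in the reward. Hence (8) holds with $\Delta=\varepsilon/2$ and $K\le(9/\varepsilon)^k$.

**Short horizon.** Take $U=0$, so that (9) applies with $K=1$. Put
$$\widehat V=V_{\widehat P,r_{\theta^*}},\qquad\Psi=\widehat V-V^*_{\theta^*},\qquad\xi=\gamma(\widehat P-P)\widehat V.$$
Then $|\xi|\le Rb_P/2$, and both $\gamma P\Psi$ and $\gamma P\Psi+\xi$ are at most $R$. The Bellman equations, the mean value theorem and Jensen's inequality give
$$e^{\Psi(s)}=\sum_a\pi^{\rm E}(a|s)\,e^{\gamma P\Psi+\xi}\le\sum_a\pi^{\rm E}(a|s)\big(1-\gamma+\gamma Pe^{\Psi}+e^R|\xi|\big).$$
Subtract one and integrate against $d^{\rm E}$. Using $\Psi\le e^\Psi-1$,
$$(1-\gamma)\Psi(\eta)\le(1-\gamma)(e^\Psi-1)(\eta)\le e^RR\rho/2.$$
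Thus (8) holds with $\Delta=e^RR\rho/2$.

In each case, the stated sample sizes make (9) at most $\varepsilon$. ∎
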